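# From Constants to Rates: Model Averaging versus Model Selection for Nested Series Regression under Covariate Shift

Claude

*Autonomous unpublished manuscript*

#### ABSTRACT

For nested linear models, the best model average reduces the in-sample squared prediction risk of the best single model by at most one half. We show that the gain can be a power of the sample size when predictions are evaluated on other populations, and we find the exact rates. We study least squares on trigonometric polynomials in $d$ variables, nested by Euclidean frequency length. The design density is smooth and positive, the errors are Gaussian and may be heteroscedastic and autocorrelated, and the smoothness exceeds $d/2$.

Under $L^p$ loss with $2\le p\le\infty$, which measures worst-case squared error over a class of covariate shifts, a data-driven average attains the minimax rate. For $d\ge2$, selection also attains it below the Stein–Tomas exponent $p_d=2(d+1)/(d-1)$, and up to a logarithmic factor at $p_d$. Above $p_d$, selection loses exactly $d(1/p_d-1/p)$ derivatives, even when the model is chosen with knowledge of the truth. No fixed discrete weight set closes this gap. For a uniform design density and squared error on a fixed ball, in every dimension, selection can use only half a derivative of additional local smoothness, whereas averaging can use all of it.

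*Some key words:* Covariate shift, Fourier restriction, minimax rate, model averaging, model selection, weight set.

## 1 Introduction

Given a list of fitted regressions, model selection (MS) keeps one of them and model averaging (MA) combines them. Each approach has a theory of asymptotic optimality within its own class; see Li (1987) for MS, and Hansen (2007), Hansen and Racine (2012) and Peng et al. (2025) for MA. These theories do not say how much is lost by selecting instead of averaging.

Peng and Yang (2022) studied that question for nested orthonormal series. Xu and Zhang (2025) treated general nested designs, heteroscedastic and autocorrelated errors, and several weight sets. Their first question was whether MA can have a smaller order of risk than MS. Their answer was negative: the optimal MA risk is at least half the optimal MS risk. G. Cui and Yang (2026) characterized when the relative gain stays positive. B. Cui and Yang (2026) showed that one half is sharp for nested families, and turned to non-nested families to improve the order. Selection is also known to be suboptimal for excess risk over a general dictionary (Juditsky et al., 2008), which is a different criterion.

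The bound of one half concerns squared error over the sample on which the models were fitted. Predictions are often needed for a different population, and MA has been proposed for that purpose (Zhang et al., 2026). We compare MS and MA under such criteria for nested trigonometric regressions. Under the assumptions of Subsection 3.1, and for smoothness above $d/2$, our contributions are as follows.

(i) For $d\ge2$, we determine the minimax rates of MS and MA under $L^p$ loss for all $2\le p\le\infty$, apart from a logarithmic factor for MS at $p_d$. MA gains a power of $n$ if and only if $p>p_d$. The lower bound for MS holds at one fixed regression function and for all candidate models simultaneously. The MA weights are computed from the data.

(ii) For a uniform design density, we determine both rates under squared error on a fixed ball. They can differ by a power of $n$ even when $d=1$.

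(iii) For $p>p_d$, Hansen's discrete weight set with any fixed $N$ has the same rate as MS. For the supremum norm, we find the exact dependence on $N$, up to a small power of $n$.

It is classical that averaging Fourier sums improves their convergence (Bochner, 1936) and removes the Gibbs effect (Tadmor, 2007). Themistoclakis and Van Barel (2018) studied such averages of least squares polynomials on the two-dimensional sphere. Uniform rates for series regression are usually bounded through Lebesgue constants (Belloni et al., 2015; Chen and Christensen, 2015).

A large Lebesgue constant gives each model its own bad function. It does not limit a rule that chooses the model after seeing the data, and here it suggests the wrong exponent. We need a function on which all models fail at once, together with a matching bound for the best model. Related ideas appear in the one-dimensional examples of Busko (1970) and in work on strong summability (Kim and Seeger, 2019). To our knowledge, the rates for MS and for discrete weights obtained here are new.

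Section 2 gives the setting and four questions. Section 3 compares MS with MA, and Section 4 compares weight sets. Section 5 contains two examples, and Section 6 concludes. The proofs are in the Appendix.

## 2 Model Setting and Questions

Let $\mathbb T=\mathbb R^d/(2\pi\mathbb Z)^d$ carry normalized Lebesgue measure, with norms $\|\cdot\|_p$. We observe
$$y_i=f(x_i)+\varepsilon_i,\qquad x_i\in\mathbb T,\quad i=1,\dots,n.$$
The $m$th candidate model $V_m$ consists of the real trigonometric polynomials whose frequencies $\xi\in\mathbb Z^d$ satisfy $|\xi|^2\le m$. Its dimension is $\nu_m\asymp m^{d/2}$. The models are nested, and consecutive ones may coincide. Let $\hat f_m$ be the ordinary least squares fit in $V_m$, for $1\le m\le M_n$.

The MA estimator is $\hat f_{\boldsymbol w}=\sum_m w_m\hat f_m$, with weights in one of the sets
$$\mathcal W_n=\Big\{\boldsymbol w\in[0,1]^{M_n}:\sum_mw_m=1\Big\},\qquad \mathcal W_n(N)=\{\boldsymbol w\in\mathcal W_n:Nw_m\in\mathbb Z\text{ for all }m\}.$$
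MS corresponds to $\mathcal W_n(1)$. For $2\le p\le\infty$ and $A\subset\mathbb T$, define
$$\mathcal L_p(\boldsymbol w)=\|\hat f_{\boldsymbol w}-f\|_p^2,\qquad \mathcal L_A(\boldsymbol w)=\int_A(\hat f_{\boldsymbol w}-f)^2 .$$
We write $\mathcal L_p(m)$ and $\mathcal L_A(m)$ for the losses of a single model.

**Remark 1** (Covariate shift). Let $p^\circ=p/(p-2)\in[1,\infty]$. As $q'$ ranges over probability densities with $\|q'\|_{p^\circ}\le2$,
$$\mathcal L_p(\boldsymbol w)\le\sup_{q'}\int(\hat f_{\boldsymbol w}-f)^2q'\le2\mathcal L_p(\boldsymbol w).$$
The upper bound is Hölder's inequality. For the lower bound, take a nonnegative near-extremizer of norm one in that inequality, and add a constant to make it a density. Thus $\mathcal L_p$ is a worst-case squared prediction error over target populations, of the kind studied by Duchi and Namkoong (2021).

Fix $C_0>0$. We use the classes of continuous functions
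$$\mathcal F_s=\Big\{f:\|f\|_\infty\le C_0,\ \inf_{g\in V_m}\|f-g\|_\infty\le C_0m^{-s/2}\text{ for all }m\ge1\Big\}.$$
The class $\mathcal H_s\supset\mathcal F_s$ is defined in the same way with $\|\cdot\|_2$ in place of $\|\cdot\|_\infty$. By the Jackson–Bernstein theorems, $\mathcal F_s$ is a ball of the Hölder–Zygmund space of order $s$.

We ask four questions.

- Q1. Can MA attain the minimax rate under $\mathcal L_p$?
- Q2. What is the best rate for MS, and for which $p$ is it slower?
- Q3. Can the rates differ for one fixed target population?
- Q4. How much of the gap does $\mathcal W_n(N)$ close?

We abbreviate "with probability approaching one" to wpa1. A sequence $b_n$ is the *minimax rate* of a family of rules if some rule in the family has loss at most $Cb_n$ wpa1, uniformly over the function class, and none has loss $o_p(b_n)$ uniformly. Constants, including those in $\lesssim$ and $\asymp$, do not depend on $n$, $N$ or $f$. Put
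$$r_n(s)=(\ell_n/n)^{2s/(2s+d)},\qquad \ell_n=\begin{cases}1,&p<\infty,\\ \log n,&p=\infty.\end{cases}$$

## 3 Comparisons of MS and MA Rates

### 3.1 Assumptions and the Critical Exponent

**Assumption 1.** The $x_i$ are independent with a common density $q$ that is positive and infinitely differentiable on $\mathbb T$.

**Assumption 2.** Given the design, $\boldsymbol\varepsilon\sim N(\mathbf 0,\boldsymbol\Omega)$, where the eigenvalues of $\boldsymbol\Omega$ lie in a fixed interval $[c_1,c_2]\subset(0,\infty)$.

**Assumption 3.** $\nu_{M_n}\le n$ and $M_n\ge\bar M_n:=\lfloor(n/\log^2n)^{2/d}\rfloor$.

The regressors need not be orthogonal in the sample or in the population. Assumption 3 ensures that MS is not handicapped by a short list. All design matrices have full column rank almost surely.

For $d\ge2$, define
$$p_d=\frac{2(d+1)}{d-1},\qquad a_p=d\max\Big\{\frac1{p_d}-\frac1p,\,0\Big\}.$$
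The number $p_d$ is the exponent in the Stein–Tomas restriction theorem (Tomas, 1975).

### 3.2 A Comparison under Worst-Case Shifts

We first define the MA rule. Fix a smooth nonincreasing function $\Psi$ that equals 1 on $(-\infty,1]$ and 0 on $[4,\infty)$. For $\lambda\in\{1,2,4,\dots\}$ with $4\lambda^2\le\bar M_n$, let
$$w_m(\lambda)=\Psi(m/\lambda^2)-\Psi\{(m+1)/\lambda^2\}.$$
These weights lie in $\mathcal W_n$ and are supported on $\lambda^2\le m<4\lambda^2$.

Let $\tau_\lambda=C_*\{(2\lambda)^d\ell_n/n\}^{1/2}$, with $C_*$ as in Lemma A.1. Following Lepski (1991), take the smallest $\hat\lambda$ such that
$$\|\hat f_{\boldsymbol w(\hat\lambda)}-\hat f_{\boldsymbol w(\lambda)}\|_p\le4\tau_\lambda\quad\text{for all }\lambda\ge\hat\lambda, \tag{3.1}$$
and put $\hat{\boldsymbol w}=\boldsymbol w(\hat\lambda)$. The rule requires upper bounds for $c_2$ and $1/\min q$. It does not otherwise use $q$ or $\boldsymbol\Omega$, and it does not use $s$ or $C_0$.

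**Theorem 1** (Answer to Question Q1). *Let Assumptions 1–3 hold, and let $d\ge1$, $s>d/2$ and $2\le p\le\infty$. Then $\mathcal L_p(\hat{\boldsymbol w})\le Cr_n(s)$ wpa1, uniformly over $\mathcal F_s$. This is the minimax rate among all estimators.*

The next theorem is the main result.

**Theorem 2** (Answer to Question Q2). *Let Assumptions 1–3 hold, and let $d\ge2$ and $s>d/2$.*

*(i) For each $p\in[2,\infty]$ with $p\ne p_d$, a data-driven index $\hat m$ satisfies $\mathcal L_p(\hat m)\le Cr_n(s-a_p)$ wpa1, uniformly over $\mathcal F_s$. For $p=p_d$, the same holds with the bound $Cr_n(s)\log^2n$.*

*(ii) There is a function $f_0\in\mathcal F_s$, depending only on $d$, $s$ and $C_0$, such that if $f=f_0$, then for each $p>p_d$,*
$$\min_{1\le m\le M_n}\mathcal L_p(m)\ge c\,r_n(s-a_p)\quad\text{wpa1}.$$

Part (ii) bounds the smallest realized loss. It therefore covers AIC, BIC, cross-validation, and an oracle that knows both $f$ and the errors.

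**Corollary 1.** *Under the assumptions of Theorem 2, the minimax rate of MS over $\mathcal F_s$ is $r_n(s-a_p)$ for $p\ne p_d$. MA improves on MS by a power of $n$ in the minimax sense if and only if $p>p_d$, or equivalently $p^\circ<(d+1)/2$. In that case, at $f=f_0$ and wpa1,*
$$\frac{\min_m\mathcal L_p(m)}{\mathcal L_p(\hat{\boldsymbol w})}\ge c\Big(\frac n{\ell_n}\Big)^{2da_p/\{(2s+d)(2s-2a_p+d)\}}.$$

**Remark 2** (Origin of the exponent). A bounded radial wave with frequencies in a band of width $L$ near $\lambda$ fits in a cell of side $1/L$. Truncation inside the band can create a spike of height $(\lambda/L)^{(d-1)/2}$ and width $1/\lambda$. To defeat every model, we give each of the $\lambda/L$ bands its own cell. There are $L^d$ cells, so we take $L=\lambda^{1/(d+1)}$. For $p>p_d$, the spike then has $L^p$ norm $\lambda^{a_p}$.

In particular, $a_\infty=d(d-1)/\{2(d+1)\}$. This is smaller than the exponent $(d-1)/2$ of the Lebesgue constant (Liflyand, 2006).

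### 3.3 A Comparison on a Fixed Subpopulation

Let $A$ be a ball in $\mathbb T$. Let $A'$ be a larger concentric ball whose closure avoids the set where the first coordinate is zero. For $s\ge t$, let $\mathcal G_{s,t}$ consist of the $f\in\mathcal H_t$ that agree on $A'$ with a member of $\mathcal F_s$. These functions have smoothness $s$ near the target population and $t$ overall.

**Theorem 3** (Answer to Question Q3). *Let Assumptions 1–3 hold with $q\equiv1$, and let $d\ge1$ and $s\ge t>d/2$. Over $\mathcal G_{s,t}$ and under $\mathcal L_A$, the minimax rate of MA is $n^{-2s/(2s+d)}$. It is attained by (3.1) with the $L^2(A)$ norm and $\ell_n=1$. The minimax rate of MS is*
$$n^{-2u/(2u+d)},\qquad u=\min\{s,\,t+1/2\}.$$

## 4 Comparisons of Discrete and Continuous Weight Sets

Theorem 1 shows that enlarging the simplex, for instance to the hypercube, cannot improve the minimax rate. Restricting the simplex is a different matter. Under in-sample risk, Xu and Zhang (2025) showed that $\mathcal W_n(N)$ adds at most $1/(2N)$ times the optimal MS risk. Here it costs a power of $n$.

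**Theorem 4** (Answer to Question Q4). *Let the assumptions of Theorem 2 hold, with $p>p_d$ and $u=s-a_p$. There is $\kappa=\kappa(d,s)>0$ such that the following hold for every integer sequence $1\le N\le n^\kappa$.*

*(i) At $f=f_0$, wpa1,*
$$\min_{\boldsymbol w\in\mathcal W_n(N)}\mathcal L_p(\boldsymbol w)\ge cN^{-2d/(2u+d)}r_n(u).$$

*(ii) If $p=\infty$, or if $N$ is fixed, a data-driven rule in $\mathcal W_n(N)$ attains this order wpa1, uniformly over $\mathcal F_s$.*

Thus no grid of size $N=n^{o(1)}$ attains the rate of continuous weights. For the supremum norm, replacing $N$ by $kN\le n^\kappa$ reduces the minimax loss by a factor of order $k^{2d/(2u+d)}$. In this setting, that answers the question on nested grids raised in the supplement of Xu and Zhang (2025).

## 5 Two Examples

**Example 5.1** (Worst-case prediction). Let $d=3$, $s=2$ and $p=\infty$. The minimax rates are

| Weight set | Minimax rate |
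|---|---|
| $\mathcal W_n(1)$, that is, MS | $(\log n/n)^{5/11}$ |
| $\mathcal W_n(N)$ with $N\le n^\kappa$ | $N^{-12/11}(\log n/n)^{5/11}$ |
| $\mathcal W_n$ | $(\log n/n)^{4/7}$ |

For general $d\ge2$, as $s\downarrow d/2$, the exponent tends to $1/2$ for MA and to $2/(d+3)$ for MS. Shifts of bounded $\chi^2$ divergence correspond to $p=4$, where MA gains a power of $n$ exactly when $d\ge4$.

**Example 5.2** (Polynomially decaying coefficients). Let $d=1$, $q\equiv1$ and $f(x)=\sum_{k\ge1}k^{-\alpha}\cos kx$ with $\alpha>1$. For this coefficient sequence, Peng and Yang (2022) and Xu and Zhang (2025) found a gain by a constant factor.

Now evaluate the fits on a closed interval $A$ that avoids 0. Theorem 3 and its proof apply with $t=\alpha-1/2$ and arbitrarily large $s$. The best single model has loss of exact order $n^{-2\alpha/(2\alpha+1)}$. The data-driven average has loss $O_p(n^{-1+\epsilon})$ for every $\epsilon>0$.

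## 6 Conclusion

The bound of one half for nested averaging depends on where the predictions are evaluated. For the trigonometric models studied here, and for other target populations, averaging can be necessary for the optimal rate.

We have not removed the logarithm at $p=p_d$, treated $s\le d/2$, or found the exact dependence on $N$ for finite $p$. Theorem 2 uses the curvature of the frequency ball: for frequency cubes and uniform $q$, the Lebesgue constants grow only logarithmically. Our weights are tuned to the target loss, and we make no claim about Mallows weights.

## Appendix

### A.1 Notation and Two Stochastic Lemmas

Let $e_\xi(x)=e^{i\xi\cdot x}$, and let $h(D)$ be the operator $e_\xi\mapsto h(|\xi|)e_\xi$. Let $S_m$ and $\Pi_m$ be the orthogonal projections onto $V_m$ in $L^2$ and $L^2(q)$, extended linearly to complex functions. Put $\Pi_{\boldsymbol w}=\sum_mw_m\Pi_m$. For real $\rho\ge1$, a superscript $\rho$ stands for the index $m=\lfloor\rho^2\rfloor$. The letter $\lambda$ denotes a power of 2, and $\|\cdot\|_n$ is the empirical $L^2$ norm.

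We use three standard facts.

- **(F1)** On $V_m$, $\|g\|_p\le\nu_m^{1/2-1/p}\|g\|_2$. Also, $\|g\|_\infty$ is at most twice the maximum of $|g|$ over a fixed set of $O(\nu_m)$ points. These follow from the inequalities of Nikolskii and Bernstein.
- **(F2)** If $\Phi$ lies in a bounded subset of $C_c^\infty(\mathbb R^d)$, the multiplier with symbol $\Phi(\xi/\lambda)$ has kernel $O\{\lambda^d(1+\lambda|x|)^{-k}\}$ on $[-\pi,\pi]^d$ for every $k$. This follows from Poisson summation. Such multipliers are uniformly bounded on $L^\infty$.
- **(F3)** Wpa1, $\frac12\|g\|_{L^2(q)}^2\le\|g\|_n^2\le\frac32\|g\|_{L^2(q)}^2$ for all $g\in V_{\bar M_n}$. This follows from the matrix Chernoff inequality (Tropp, 2012), because $\|g\|_\infty^2\lesssim\nu_{\bar M_n}\|g\|^2_{L^2(q)}$ and $\nu_{\bar M_n}\log n=o(n)$.

We work on the event in (F3) throughout.

**Lemma A.1.** *Let $t>d/2$ and $\zeta_m=\hat f_m-\Pi_mf$. The following hold wpa1, uniformly over $f\in\mathcal H_t$.*

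*(i) Given $m_n\to\infty$, we have $\|\zeta_m\|_p\le C_*(m^{d/2}\ell_n/n)^{1/2}$ for all $m_n\le m\le\bar M_n$. Here $C_*$ depends only on $d$, $p$, $c_2$ and $\min q$.*

*(ii) Given at most $n^3$ nonrandom linear functionals $\Lambda$ on $L^2$, we have $|\Lambda\zeta_m|\lesssim\|\Lambda\|(\log n/n)^{1/2}$ for all of them and all $m\le\bar M_n$.*

*Proof.* Write $\zeta_m=\zeta'_m+\zeta''_m$, the least squares fits to $g_m=f-\Pi_mf$ and to $\boldsymbol\varepsilon$.

Put $\sigma_m=m^{d/4-t/2}$. We have $\|g_m\|_2\lesssim m^{-t/2}$. Applying (F1) to $S_mf-\Pi_mf$ and to the dyadic blocks of $f-S_mf$ gives $\|g_m\|_\infty\lesssim\sigma_m$.

Let $\phi$ be the vector of orthonormal trigonometric basis functions of $V_m$, so that $|\phi|^2=\nu_m$. Let $Z_m=n^{-1}\sum_iX_i$, where $X_i=g_m(x_i)\phi(x_i)$. Since $\|\zeta'_m\|_n^2\le|Z_m|\|\zeta'_m\|_2$, we get $\|\zeta'_m\|_2\lesssim|Z_m|$.

The $X_i$ are independent and centered, with $E|X_i|^2\lesssim\sigma_m^2$ and $|X_i|\lesssim\sigma_mn^{1/2}$. Rosenthal's inequality in Hilbert space (Pinelis, 1994) states that, for $k\ge2$,
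$$E\Big|\sum_iX_i\Big|^k\le C_k\Big\{\Big(\sum_iE|X_i|^2\Big)^{k/2}+\sum_iE|X_i|^k\Big\}.$$
Hence $E(n^{1/2}|Z_m|)^k\lesssim\sigma_m^k$, which is summable in $m$ for large $k$. The maximum of $n^{1/2}\|\zeta'_m\|_2$ is therefore $O_p(1)$ over $m\le\bar M_n$, and $o_p(1)$ over $m_n\le m\le\bar M_n$. By (F1), $\zeta'_m$ is negligible in both claims.

Given the design, $\zeta''_m$ is the image of a standard Gaussian vector under a linear map into $L^2$ of norm $O(n^{-1/2})$. A union bound proves (ii). With (F1), it also proves (i) for $p=\infty$.

For $p<\infty$, the pointwise variance is $O(\nu_m/n)$, so $E\|\zeta''_m\|_p\lesssim(\nu_m/n)^{1/2}$. By (F1) and Gaussian concentration, a further deviation of this size has probability at most $\exp(-c\nu_m^{2/p})$. Summing over $m\ge m_n$ proves (i). ∎

**Lemma A.2.** *Fix a set $A$ of positive measure. Let $\boldsymbol w\in\mathcal W_n$ be nonrandom, let $m\le\bar M_n$ be large, and put $\gamma=\sum_{l\ge m}w_l$. Given the design, with probability at least $1-\exp(-m^{d/4})$,*
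$$\mathcal L_A(\boldsymbol w)\ge c\gamma^2m^{d/2}/n\quad\text{and}\quad\mathcal L_\infty(\boldsymbol w)\ge c\gamma^2m^{d/2}(\log m)/n .$$

*Proof.* Expand $\hat f_{\boldsymbol w}$ in an empirically orthonormal basis adapted to the nested models. The least squares coefficients have covariance at least $(c_1/n)\mathbf I$. Averaging multiplies each coefficient by a nonrandom factor, and the first $\nu_m$ factors are at least $\gamma$.

Let $Y$ have independent standard normal coefficients in the real orthonormal basis for the frequencies $|\xi|_\infty\le\lfloor(m/d)^{1/2}\rfloor$. These span a subspace of $V_m$ of dimension $K\asymp m^{d/2}$. By (F3), the covariance of $\hat f_{\boldsymbol w}$ dominates that of $c\gamma n^{-1/2}Y$.

Anderson's inequality (Anderson, 1955) says that adding an independent vector to a centered Gaussian vector cannot increase the probability of a symmetric convex set. It therefore suffices to bound $Y$ from below.

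The variable $\int_AY^2$ is a weighted sum of independent $\chi_1^2$ variables, with weights in $[0,1]$ that sum to $|A|K$. It falls below $|A|K/2$ with probability at most $e^{-|A|K/16}$. The values of $Y$ on the regular grid of $K$ points are independent $N(0,K)$. Hence, for large $K$,
$$P\{\|Y\|_\infty^2\le K(\log K)/4\}\le(1-K^{-1/4})^K\le\exp(-K^{3/4}).$$
These two bounds give the claim. ∎

### A.2 The Effect of the Design Density

Put $v=1-q/\max q$, so that $\|v\|_\infty<1$. The normal equations give
$$B_m:=\Pi_m-S_m=-(I-S_mvS_m)^{-1}S_mv(I-S_m)=-\sum_{j\ge1}(S_mv)^j(I-S_m). \tag{A.1}$$

**Lemma A.3.** *(i) With $G=1+|D-\rho|$, the operators $G^dB^\rho G^d$ are bounded on $L^2$ uniformly in $\rho$.*

*(ii) The operators $\Pi_{\boldsymbol w(\lambda)}$ are bounded on $L^\infty$ uniformly in $\lambda$.*

*Proof.* (i) We use a standard commutator argument; compare Jaffard (1990). Write $S=S^\rho$. If $|\xi|\le\rho<|\xi'|$, the values of $G$ at $\xi$ and $\xi'$ are at most $1+|\xi-\xi'|$. Since $\hat v$ decays rapidly, Schur's test bounds $G^dSv(I-S)G^d$.

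On $V_{\lfloor\rho^2\rfloor}$, put $U=I-SvS$ and $\partial X=GX-XG$. For $j\ge1$, the entries of $\partial^jU$ are bounded by $|\xi-\xi'|^j|\hat v(\xi-\xi')|$. Thus $\partial^jU$ is uniformly bounded, and so is $U^{-1}$. The identity $\partial(U^{-1})=-U^{-1}(\partial U)U^{-1}$ and the Leibniz rule then bound every $\partial^j(U^{-1})$. Finally,
$$G^dU^{-1}G^{-d}=\sum_{j=0}^d\binom dj\partial^j(U^{-1})G^{-j}.$$
Together with (A.1), this proves (i).

(ii) We have $\sum_mw_m(\lambda)S_m=\Psi(D^2/\lambda^2)$, which is bounded by (F2). It remains to bound $\sum_mw_m(\lambda)B_m$ for large $\lambda$.

*Step 1: truncation.* Fix a small $\eta>0$ and put $R=\lambda^{2\eta}$. In the series (A.1), keep the terms with $j\le\lambda^\eta$, and replace $v$ by its Fourier sum $\tilde v$ over $|\xi|\le\lambda^\eta$. Call the result $\tilde B_m$.

Since $v$ is smooth and $\|v\|_\infty<1$, the difference $B_m-\tilde B_m$ has norm $O(\lambda^{-d})$ on $L^2$. Its range lies in $V_m$. By (F1), its norm on $L^\infty$ is $O(\lambda^{-d/2})$ for $m<4\lambda^2$.

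*Step 2: change of index.* Put $\tau=m-|\xi|^2$ and
$$E(\xi,\tau)=\{z\in\mathbb Z^d:|z|\le R,\ 2\xi\cdot z+|z|^2\le\tau\}.$$
This is the set of $z$ with $|z|\le R$ for which $S_m$ retains $e_{\xi+z}$. Therefore
$$\tilde B_me_\xi=\sum_{|l|\le R}F_l\{E(\xi,\tau)\}e_{\xi+l},$$
where the set functions $F_l$ do not depend on $\xi$ or $m$, and $|F_l|\le\sum_j\|\tilde v\|_\infty^j\lesssim1$.

Moreover, $F_l(E)=0$ unless $E$ is nonempty and $0\notin E$. For $m<4\lambda^2$, this forces $-5\lambda R\le\tau<0$. Thus $\sum_mw_m(\lambda)\tilde B_m$ is a sum over $O(\lambda R^{d+1})$ pairs $(l,\tau)$. Each term is $e_l$ times the multiplier with symbol
$$w_{|\xi|^2+\tau}(\lambda)\,F_l\{E(\xi,\tau)\}.$$
By (F2), the first factor is a multiplier of norm $O(\lambda^{-2})$ on $L^\infty$. It vanishes outside the cube $|\xi|_\infty\le3\lambda$.

*Step 3: the second factor.* The cube and the set $E(\xi,\tau)$ are determined by $O(R^d)$ inequalities $\xi\cdot z\le b$, with $z\in\mathbb Z^d\setminus\{0\}$, $|z|\le2R$ and $b\in\mathbb Z$. Increase each $b$ by a generic amount in $(0,1)$. No lattice point changes side or lies on a hyperplane, and no $d+1$ hyperplanes meet.

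The hyperplanes divide the cube into $O(R^{d^2})$ convex polytopes. The second factor is constant on the lattice points of each one. The Brianchon–Gram relation (see Shephard, 1967) states that, for a convex polytope $P$,
$$\mathbf 1_P=\sum_F(-1)^{\dim F}\mathbf 1_{C_F}.$$
Here $F$ runs over the nonempty faces, and $C_F$ is the intersection of the facet half-spaces whose boundaries contain $F$. In our case each polytope has $O(R^{d^2})$ faces, and each $C_F$ involves at most $d$ half-spaces.

On the lattice points of the cube, a half-space indicator equals $\mathbf 1\{\xi\cdot z\in J\}$ for an integer interval $J$ of length $O(\lambda R)$. This multiplier integrates translates in direction $z$ against a Dirichlet kernel. Its norm on $L^\infty$ is therefore $O(\log\lambda)$.

Altogether, $\sum_mw_m(\lambda)\tilde B_m$ has norm $O\{\lambda^{-1}R^{2d^2+d+1}(\log\lambda)^d\}$ on $L^\infty$. This is bounded when $\eta$ is small. ∎

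### A.3 Proof of Theorem 1

Let $g$ be $f$ minus its best uniform approximation in $V_{\lambda^2}$. For every $\boldsymbol w$ supported on $m\ge\lambda^2$,
$$f-\Pi_{\boldsymbol w}f=g-\Pi_{\boldsymbol w}g,\qquad\|g\|_\infty\le C_0\lambda^{-s}. \tag{A.2}$$
Lemma A.3(ii) gives $\|f-\Pi_{\boldsymbol w(\lambda)}f\|_p\le C\lambda^{-s}$.

Let $\lambda_*$ be the smallest $\lambda$ with $C\lambda^{-s}\le\tau_\lambda$. Then $\lambda_*\asymp(n/\ell_n)^{1/(2s+d)}$. By Lemma A.1(i), wpa1, $\|\hat f_{\boldsymbol w(\lambda)}-f\|_p\le2\tau_\lambda$ for all admissible $\lambda\ge\lambda_*$. On this event $\hat\lambda\le\lambda_*$, so
$$\|\hat f_{\hat{\boldsymbol w}}-f\|_p\le6\tau_{\lambda_*}\asymp r_n(s)^{1/2}.$$

Stone (1982) shows that no estimator has a better rate over a Hölder ball when $\boldsymbol\Omega=c_1\mathbf I$, also when the loss is restricted to a cube. General $\boldsymbol\Omega$ is obtained by adding independent noise, which cannot make estimation easier. ∎

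### A.4 Proof of the Upper Bounds in Theorems 2 and 4

Write $\operatorname{av}$ for the uniform average over $\rho\in[\lambda,2\lambda]$.

**Lemma A.4.** *Let $d\ge2$, $\lambda\ge2$ and $\|g\|_\infty\le1$. Then*
$$\operatorname{av}\|\Pi^\rho g\|_p\lesssim\begin{cases}\lambda^{a_p},&p\ne p_d,\\ \log\lambda,&p=p_d,\end{cases}\qquad\quad\sup_x\operatorname{av}|\Pi^\rho g(x)|\lesssim\lambda^{(d-2)/2}\log\lambda .$$

*Proof.* We combine the localization method of Fefferman (1973) with averaging over $\rho$.

Let $p\ge p_d$ and $\sigma=(d-1)/2-d/p$. Sogge (1988) proves that $\|h\|_p\lesssim(1+l)^\sigma\|h\|_2$ whenever the frequencies of $h$ satisfy $l\le|\xi|<l+1$. For $1\le L\le\lambda$, put $G_L=1+|D-\rho|/L$. Since
$$\sum_{l\ge0}(1+l)^{2\sigma}(1+|l-\rho|/L)^{-2d}\lesssim L\lambda^{2\sigma},$$
summation over shells and the Cauchy–Schwarz inequality give, for any $h$,
$$\|h\|_p\lesssim L^{1/2}\lambda^\sigma\|G_L^dh\|_2. \tag{A.3}$$
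Parseval's identity gives
$$\operatorname{av}\|G_L^{-1}h\|_2^2\le2(L/\lambda)\|h\|_2^2. \tag{A.4}$$

*Step 1: decomposition.* Choose an even Schwartz function $\chi$ on $\mathbb R$ with integral one and Fourier transform supported in $[-1,1]$. Let $h_L=\mathbf 1_{[-\rho,\rho]}*L^{-1}\chi(\cdot/L)$. For $r\ge0$,
$$|h_L(r)-\mathbf 1\{r\le\rho\}|\lesssim(1+|r-\rho|/L)^{-d-1}. \tag{A.5}$$
The operator $h_L(D)$ is a superposition of $\cos(\theta D)$ with $|\theta|\le1/L$. By finite propagation speed for the wave equation, its kernel is supported within distance $1/L$.

Write $\Pi^\rho=\sum_LT_L$ over $L=1,2,4,\dots,\lambda$, where
$$T_1=\Pi^\rho-h_2(D),\qquad T_L=h_L(D)-h_{2L}(D)\ \ (1<L<\lambda),\qquad T_\lambda=h_\lambda(D).$$
By (A.5) and Lemma A.3(i), $G_L^dT_LG_L$ is uniformly bounded on $L^2$. Hence
$$\|T_Lh\|_2\lesssim\|G_L^{-1}h\|_2,\qquad\|T_Lh\|_p\lesssim L^{1/2}\lambda^\sigma\|G_L^{-1}h\|_2. \tag{A.6}$$
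Each $T_L$ has kernel supported within distance $C/L$. For $L=1$ this holds because $\mathbb T$ is bounded.

*Step 2: two estimates.* From (A.4) and (A.6),
$$\operatorname{av}\|T_Lg\|_p\lesssim L\lambda^{\sigma-1/2}. \tag{A.7}$$

Next, divide $\mathbb T$ into $L^d$ equal cubes $Q$. Let $g_Q$ be the restriction of $g$ to the $C/L$-neighborhood of $Q$. Then $T_Lg=T_Lg_Q$ on $Q$, and $\|g_Q\|_2\lesssim L^{-d/2}$. For finite $p$, (A.4) gives $\operatorname{av}\|G_L^{-1}g_Q\|_2^p\lesssim(L/\lambda)L^{-dp/2}$. Applying (A.6) and summing over $Q$ yields
$$(\operatorname{av}\|T_Lg\|_p^p)^{1/p}\lesssim L^{d/p+1/2-d/2}\lambda^\sigma(L/\lambda)^{1/p}=(\lambda/L)^{(d+1)(1/p_d-1/p)}. \tag{A.8}$$
For $p=\infty$, the same argument gives this bound for every $\rho$. It also gives $\operatorname{av}|T_Lg(x)|^2\lesssim(\lambda/L)^{d-2}$ for each $x$. Summing square roots over $L$ proves the second claim.

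*Step 3: summation.* If $p=p_d$, sum (A.8) over the $O(\log\lambda)$ values of $L$.

If $p>p_d$, use (A.7) for $L<\lambda^{1/(d+1)}$ and (A.8) otherwise. Both sums are geometric. Both are $O(\lambda^{a_p})$, because $\sigma-1/2+1/(d+1)=a_p$.

If $2\le p<p_d$, apply Hölder's inequality in $(\rho,x)$ between $\operatorname{av}\|T_Lg\|_2^2\lesssim L/\lambda$ and (A.8) at $p_d$. The result is a positive power of $L/\lambda$, which is summable. ∎

*From an oracle bound to a rule.* Let $\hat{\boldsymbol w}_N$ minimize $\|\hat f_{\boldsymbol w}-\hat f_{\hat{\boldsymbol w}}\|_p$ over $\mathcal W_n(N)$. For $N=1$, this defines $\hat m$. The triangle inequality gives
$$\mathcal L_p(\hat{\boldsymbol w}_N)^{1/2}\le\min_{\boldsymbol w\in\mathcal W_n(N)}\mathcal L_p(\boldsymbol w)^{1/2}+2\mathcal L_p(\hat{\boldsymbol w})^{1/2}. \tag{A.9}$$
By Theorem 1, it suffices to bound the minimum.

*Proof of Theorem 2(i).* Take $\lambda\asymp(n/\ell_n)^{1/(2s-2a_p+d)}$. By (A.2) and Lemma A.4, some $m\in[\lambda^2,4\lambda^2]$ satisfies $\|f-\Pi_mf\|_p\lesssim\lambda^{a_p-s}$, with an extra factor $\log\lambda$ if $p=p_d$. Lemma A.1(i) completes the proof. ∎

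*Proof of Theorem 4(ii).* For fixed $N$, use $\mathcal W_n(1)\subset\mathcal W_n(N)$. For general $N$, define
$$\bar\lambda=\Big(\frac n{N^2\ell_n}\Big)^{1/(2u+d)},\qquad\delta_n=\frac{\bar\lambda^{-u}}N=\Big(\frac{\bar\lambda^d\ell_n}n\Big)^{1/2}. \tag{A.10}$$
Then $\delta_n^2=N^{-2d/(2u+d)}r_n(u)$. For small $\kappa$ and large $n$, we have $\bar\lambda\ge n^{1/(4s+2d)}$ and $N\le\bar\lambda^{1/(2d+2)}$.

Let $p=\infty$ and $\lambda\asymp\bar\lambda$, and take $g$ from (A.2). By Lemma A.4, at least half of the radii $\rho\in[\lambda,2\lambda]$ satisfy $\|\Pi^\rho g\|_\infty\le C\lambda^{-u}$. Draw $\rho_1,\dots,\rho_N$ independently and uniformly from these radii, and put
$$Y_j(x)=|\Pi^{\rho_j}g(x)|/(C\lambda^{-u})\in[0,1].$$
Since $a_\infty=(d-2)/2+1/(d+1)$, the second bound of Lemma A.4 gives
$$\mu:=\sup_xE\sum_jY_j(x)\lesssim N\lambda^{-1/(d+1)}\log\lambda\lesssim\lambda^{-1/(3d+3)}.$$
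With $b=3(d+1)^2$, Chernoff's inequality gives $P\{\sum_jY_j(x)\ge b\}\le(e\mu/b)^b\lesssim\lambda^{-d-1}$.

A union bound over the $O(\lambda^d)$ points in (F1) shows that some $\boldsymbol w\in\mathcal W_n(N)$, supported on $[\lambda^2,4\lambda^2]$, has $\|\Pi_{\boldsymbol w}g\|_\infty\lesssim\lambda^{-u}/N$. Because $N\lesssim\lambda^{a_\infty}$, we also have $\lambda^{-s}\lesssim\delta_n$, and hence $r_n(s)\lesssim\delta_n^2$. Now (A.2), Lemma A.1(i) and (A.9) give $\mathcal L_\infty(\hat{\boldsymbol w}_N)\lesssim\delta_n^2$ wpa1. ∎

### A.5 A Function on Which Every Model Fails

**Lemma A.5.** *Let $d\ge2$ and $s>d/2$. There are $f_0\in\mathcal F_s$ and, for each large $\lambda$, at most $\lambda$ linear functionals $\Lambda_{\lambda,i}$ with the following properties.*

*(i) $|\Lambda_{\lambda,i}g|\lesssim\lambda^{d/p}\|g\|_p$ for $2\le p\le\infty$.*

*(ii) Let $\boldsymbol w\in\mathcal W_n(N)$, and let $m_*$ be its smallest index with positive weight. If $\lambda\le m_*^{1/2}<2\lambda$ and $\lambda^{1/(d+1)}\ge CN$, then for some $i$,*
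$$\Lambda_{\lambda,i}(f_0-\Pi_{\boldsymbol w}f_0)\ge c\lambda^{d/p_d-s}/N.$$

*Proof. Step 1: construction.* Choose a smooth bump $h\ge0$ supported in $[-3,0]$, with $h\ge1$ on $[-2,-1]$. Put
$$H(r)=\sum_{j=0}^d(-1)^j\binom djh(r+3j).$$
Then $H\ge0$ on $[-2,\infty)$ and $H\ge1$ on $[-2,-1]$. Being a $d$th difference, $H$ is the $d$th derivative of a smooth compactly supported function.

For each $\lambda\ge\lambda_0$, with $\lambda_0$ large, put
$$L=\lambda^{1/(d+1)},\qquad\Theta=(\lambda/L)^{(d-1)/2}=\lambda^{d/p_d}.$$
Note that $\lambda/L=L^d$ and $\Theta/L=\lambda^{(d-2)/2}\ge1$. For $1\le i\le L^d+2$, let $t_i=\lambda+iL$.

Fix five disjoint closed cubes in $\mathbb T$. For $\lambda=2^j$, choose points $z_{\lambda,i}$ at mutual distances at least $c/L$ in the cube numbered $j$ modulo 5. With $\omega$ the area of the unit sphere, define
$$b_{\lambda,i}(r)=-\frac{H'\{(r-t_i)/L\}}{\omega Lr^{d-1}},\qquad g_{\lambda,i}(x)=\Theta\sum_\xi b_{\lambda,i}(|\xi|)e_\xi(x-z_{\lambda,i}),$$
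$$f_0=c_0\sum_{\lambda\ge\lambda_0}\lambda^{-s}\sum_ig_{\lambda,i},\qquad\Lambda_{\lambda,i}g=\big[\Psi\{D^2/(9\lambda^2)\}g\big](z_{\lambda,i}).$$
The function $b_{\lambda,i}$ is supported in an interval of length $O(L)$ inside $[\lambda/2,3\lambda]$. We call this interval its band. Property (i) follows from (F2).

*Step 2: smoothness of $f_0$.* Let $\varphi(|x|)$ be the Fourier transform of normalized surface measure on the unit sphere. Every derivative of $\varphi$ is $O\{(1+r)^{-(d-1)/2}\}$. For $r\ge1$, we can write $\varphi(r)=\sum_\pm e^{\pm ir}\varphi_\pm(r)$ with $|\varphi_\pm^{(l)}(r)|\lesssim r^{-(d-1)/2-l}$ (Stein, 1993, Chapter VIII). In polar coordinates,
$$k(x):=\int_{\mathbb R^d}b_{\lambda,i}(|y|)e^{iy\cdot x}dy=-\int H'(r)\,\varphi\{(t_i+Lr)|x|\}\,dr.$$

If $L|x|\le1$, move $d$ derivatives from $H'$ to $\varphi$. This gives
$$|k(x)|\lesssim(L|x|)^d(1+\lambda|x|)^{-(d-1)/2}\lesssim\Theta^{-1}.$$
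If $L|x|>1$, integrate by parts $d+1$ times against $e^{\pm iL|x|r}$. This gives $|k(x)|\lesssim\Theta^{-1}(L|x|)^{-d-1}$.

Poisson summation now yields $|g_{\lambda,i}(x)|\lesssim\{1+L\operatorname{dist}(x,z_{\lambda,i})\}^{-d-1}$. Since the centers are separated,
$$\sup_x\sum_i|g_{\lambda,i}(x)|\lesssim1. \tag{A.11}$$
Keeping the scales with $3\lambda\le m^{1/2}$ gives an approximation in $V_m$ with error $O(c_0m^{-s/2})$. Thus $f_0\in\mathcal F_s$ for small $c_0$.

Each radius belongs to $O(1)$ bands, and $\Theta/(L\lambda^{d-1})=\lambda^{-d/2}$. The Fourier coefficient of $f_0$ at $\xi$ is therefore $O(|\xi|^{-s-d/2})$.

*Step 3: a lattice estimate.* Let $b$ be supported in a band of length $O(L)$ at radii of order $\lambda$, with $|b|\lesssim L^{-1}\lambda^{1-d}$ and $|b'|\lesssim L^{-2}\lambda^{1-d}$. Put $\beta(y)=b(|y|)\mathbf 1\{|y|>\rho\}$, and let $[y]$ be the lattice point nearest to $y$. Then
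$$\int|\beta([y])-\beta(y)|\,dy\lesssim1/L.$$
Indeed, within distance $d^{1/2}$ of the sphere $|y|=\rho$, the integrand is $O(L^{-1}\lambda^{1-d})$ on a set of volume $O(\lambda^{d-1})$. Elsewhere it is $O(L^{-2}\lambda^{1-d})$ on a set of volume $O(L\lambda^{d-1})$.

Integrating over unit cubes gives, for $x\in[-\pi,\pi]^d$ with coordinates $x^{(j)}$,
$$\prod_{j=1}^d\frac{\sin(x^{(j)}/2)}{x^{(j)}/2}\ \sum_\xi\beta(\xi)e_\xi(x)=\int\beta(y)e^{iy\cdot x}dy+O(1/L).$$
The product is at least $(2/\pi)^d$. Taking $x=0$ and $b=b_{\lambda,i}$, we obtain
$$\sum_{|\xi|>\rho}b_{\lambda,i}(|\xi|)=H\{(\rho-t_i)/L\}+O(1/L). \tag{A.12}$$
If $|x|\ge c/L$, the decay of $\varphi$ bounds the integral by $C/\Theta\le C/L$. Hence
$$\Big|\sum_\xi\beta(\xi)e_\xi(x)\Big|\lesssim1/L\qquad(|x|\ge c/L). \tag{A.13}$$

*Step 4: the bias of one model.* We claim that, for all $\rho\ge\lambda$,
$$\Lambda_{\lambda,i}(f_0-\Pi^\rho f_0)=c_0\lambda^{-s}\Theta\big[H\{(\rho-t_i)/L\}+O(1/L)\big]. \tag{A.14}$$
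Apply $\Lambda_{\lambda,i}(I-S^\rho)$ to the terms of $f_0$. By (A.12), the term $g_{\lambda,i}$ gives the right side of (A.14). The other terms are of three kinds.

- Terms whose bands lie below $\rho$ contribute zero.
- Terms whose bands lie above $\rho$ have scale at least $\lambda/2$. By (A.11) and (F2), they contribute $O(\lambda^{-s})$ in total.
- There are $O(1)$ terms whose bands contain $\rho$. Only those with scale between $\lambda/2$ and $8\lambda$ contribute. By the choice of five cubes, their centers are at distance at least $c/L$ from $z_{\lambda,i}$. Absorb the smooth cutoff of $\Lambda_{\lambda,i}$ into $b$. Then (A.13) bounds each contribution by $C\lambda^{-s}\Theta/L$.

It remains to treat $B^\rho=B^\rho(I-S^\rho)$. Use (A.3) with $p=\infty$ and width 1, then Lemma A.3(i), then the coefficient bound of Step 2:
$$\|B^\rho f_0\|_\infty\lesssim\rho^{(d-1)/2}\big\|(1+|D-\rho|)^{-1}(I-S^\rho)f_0\big\|_2\lesssim\rho^{(d-2)/2-s}\le\lambda^{-s}\Theta/L .$$
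This proves (A.14).

*Step 5: the bias of a discrete average.* Choose $i$ with $(m_*^{1/2}-t_i)/L\in[-2,-1]$. Every model with positive weight then has $H\ge0$ in (A.14). Model $m_*$ has $H\ge1$ and weight at least $1/N$. Averaging (A.14) gives the lower bound $c_0\lambda^{-s}\Theta\{1/N-O(1/L)\}$, which proves (ii). ∎

### A.6 Proof of the Lower Bounds in Theorems 2 and 4, and of Corollary 1

Theorem 2(ii) is the case $N=1$ of Theorem 4(i). Let $f=f_0$, and recall (A.10).

Put $u_0=s-d/p_d>0$ and $\beta_0=u_0/(2u_0+d)<1/2$. Then $\delta_n\le(\log n/n)^{\beta_0}$. Let $\theta=(d+2)\kappa$, and decrease $\kappa$ so that $2\theta s+\kappa<\beta_0$. Let $\epsilon\in(0,1)$ be a small constant, chosen in Case 3.

We have $\log|\mathcal W_n(N)|\lesssim N\log n=o(\bar\lambda^{d/2})$. Hence, wpa1, the bounds of Lemma A.2 with $A=\mathbb T$ hold for all $\boldsymbol w\in\mathcal W_n(N)$, both at $m=\lceil\epsilon^2\bar\lambda^2\rceil$ and at $m=\bar M_n$.

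We also apply Lemma A.1(ii) to the functionals $\Lambda_{\lambda,i}$ with $\lambda\le\bar\lambda$, and to the functional $\Lambda_0$ defined in Case 4. On these events we show that $\|\hat f_{\boldsymbol w}-f_0\|_p\gtrsim\delta_n$ for every $\boldsymbol w\in\mathcal W_n(N)$. Write $\rho_*=m_*^{1/2}$.

*Case 1: $\rho_*\ge\epsilon\bar\lambda$.* Lemma A.2 with $\gamma=1$ gives the claim. For $p=\infty$, we use $\log\bar\lambda\asymp\log n$.

*Case 2: some index above $\bar M_n$ has positive weight.* Lemma A.2 with $m=\bar M_n$ and $\gamma\ge1/N$ gives
$$\|\hat f_{\boldsymbol w}-f_0\|_2\gtrsim1/(N\log n)\ge\delta_n.$$

In the remaining cases, all indices with positive weight are at most $\bar M_n$. The bounds of Lemma A.1(ii) then pass to $\hat f_{\boldsymbol w}-\Pi_{\boldsymbol w}f_0$ by convexity.

*Case 3: $n^\theta\le\rho_*<\epsilon\bar\lambda$.* Take $\lambda$ with $\lambda\le\rho_*<2\lambda$. Then $\lambda^{1/(d+1)}/N\to\infty$, so Lemma A.5 gives an $i$ with
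$$\Lambda_{\lambda,i}(f_0-\hat f_{\boldsymbol w})\ge c\lambda^{d/p-u}/N-C(\lambda^d\log n/n)^{1/2}.$$
The ratio of the first term to the second is a constant times
$$\lambda^{d/p}(\bar\lambda/\lambda)^{u+d/2}(\ell_n/\log n)^{1/2}.$$
For finite $p$, this diverges uniformly, because $\lambda\ge n^\theta/2$. For $p=\infty$, the ratio exceeds 2 once $\epsilon$ is small. Lemma A.5(i) therefore gives
$$\|\hat f_{\boldsymbol w}-f_0\|_p\gtrsim\lambda^{-u}/N\ge\delta_n.$$

*Case 4: $\rho_*<n^\theta$.* Let $m_1=\lceil n^{2\theta}\rceil$ and $h=f_0-\Pi_{m_1}f_0$. Lemma A.5 with $N=1$ and $p=2$ gives $\|h\|_2\gtrsim n^{-\theta(s+d/2)}\ge n^{-2\theta s}$.

Define $\Lambda_0g=\langle g,h\rangle_{L^2(q)}/\|h\|_{L^2(q)}$. Because the models are nested,
$$\langle f_0-\Pi_mf_0,h\rangle_{L^2(q)}=\|f_0-\Pi_{\max(m,m_1)}f_0\|_{L^2(q)}^2\ge0.$$
For $m=m_*$, this equals $\|h\|_{L^2(q)}^2$. Consequently,
$$\|\hat f_{\boldsymbol w}-f_0\|_2\gtrsim\Lambda_0(f_0-\hat f_{\boldsymbol w})\ge cn^{-2\theta s-\kappa}-C(\log n/n)^{1/2}\ge\delta_n$$
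for large $n$. This proves Theorem 4(i) and Theorem 2(ii).

Corollary 1 follows from Theorems 1 and 2. For $p\le p_d$, the lower bound for MS is the bound of Stone (1982) for all estimators. ∎

### A.7 Proof of Theorem 3

Here $\Pi_m=S_m$. Let $A''$ be a concentric ball strictly between $A$ and $A'$, and put $g=f-\Psi(D^2/\lambda^2)f$. The function $f$ is the sum of a member of $\mathcal F_s$ and a function of bounded $L^2$ norm that vanishes on $A'$. By (F2) and $f\in\mathcal H_t$,
$$\|g\|_{L^2(A'')}\lesssim\lambda^{-s},\qquad\|g\|_2\lesssim\lambda^{-t}.$$

*The rate of MA.* Since $g=f-\Pi_{\boldsymbol w(\lambda)}f$, the proof of Theorem 1 gives the upper bound. Since $\mathcal F_s\subset\mathcal G_{s,t}$, Stone's lower bound applies to all estimators. It also gives the lower bound for MS when $s\le t+1/2$.

*The upper bound for MS.* For $\rho\in[2\lambda,4\lambda]$, we have $f-S^\rho f=g-S^\rho g$. Fix a constant $L$ so large that the values of $h_L(D)g$ on $A$ depend only on the values of $g$ on $A''$. By (A.5), which holds for every $d\ge1$,
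$$\|S^\rho g\|_{L^2(A)}\lesssim\|g\|_{L^2(A'')}+\|(1+|D-\rho|)^{-1}g\|_2 .$$
By (A.4) at scale $2\lambda$, the average of the right side is $O(\lambda^{-s}+\lambda^{-t-1/2})$. Some model therefore has bias $O(\lambda^{-u})$ on $A$. Take $\lambda\asymp n^{1/(2u+d)}$, and use Lemma A.1(i) and the analogue of (A.9) in $L^2(A)$.

*The lower bound for MS when $s>t+1/2$.* Put $\alpha=t+1/2>1$, and let $z$ denote the first coordinate of $x$. Take
$$f(x)=c_0\sum_{k\ge1}k^{-\alpha}\cos kz.$$
This is the real part of a polylogarithm, so it is real analytic for $0<z<2\pi$. For small $c_0$, it belongs to $\mathcal G_{s,t}$.

Summing by parts twice gives, uniformly on $A$,
$$\sum_{k\ge K}k^{-\alpha}\cos kz=-K^{-\alpha}\frac{\sin\{(K-1/2)z\}}{2\sin(z/2)}+O(K^{-\alpha-1}).$$
Hence $\|f-S_mf\|_{L^2(A)}\ge cm^{-\alpha/2}$ for large $m$. The same bound holds for all $m$, because analyticity prevents $f$ from agreeing on $A$ with a trigonometric polynomial.

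Let $m_n=\lceil n^{2/(2\alpha+d)}\rceil$. For $m\le m_n$, apply Lemma A.1(ii) to the inner product with the normalized function $\mathbf 1_A(f-S_mf)$. Wpa1, for all such $m$,
$$\mathcal L_A(m)^{1/2}\ge cm_n^{-\alpha/2}-C(\log n/n)^{1/2}\gtrsim n^{-\alpha/(2\alpha+d)}.$$
For $m>m_n$, Lemma A.2 and a union bound over $M_n=O(n^2)$ indices give $\mathcal L_A(m)\gtrsim m_n^{d/2}/n$ wpa1. Thus $\min_m\mathcal L_A(m)\gtrsim n^{-2\alpha/(2\alpha+d)}$ wpa1. ∎
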